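\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Qsq}{\ensuremath{\mathsf{QSQ}}}
\newcommand{\Sq}{\ensuremath{\mathsf{SQ}}}
\newcommand{\Qstat}{\ensuremath{\mathsf{Qstat}}}
\newcommand{\Had}{\mathsf{H}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Quantum statistical query learning by binary search}
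\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arunachalam, Grilo and Yuen proved that parities, $O(\log n)$-juntas and
polynomial-size DNF formulas can be learned in polynomial time from quantum
statistical queries under the uniform distribution. Their DNF learner runs a
version of the Goldreich--Levin algorithm and hands the result to a randomized
reconstruction algorithm of Feldman, which itself runs Goldreich--Levin at every
step.

We give a short proof of their theorem that invokes no outside result. One query
evaluates the cumulative Fourier weight of the learner's current \emph{error}. A
large Fourier coefficient is a jump of this monotone function, so binary search
finds it. The learner corrects that coefficient and repeats. The proof needs no
Goldreich--Levin algorithm, no sampling, no concentration inequality, and not
even Parseval's identity. All our learners are deterministic and never fail.
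\end{abstract}

\section{Introduction}

In the statistical query ($\Sq$) model of Kearns~\cite{Kea98}, a learner sees
only approximate averages over the labelled examples. Parities, $O(\log
n)$-juntas and DNF formulas cannot be learned efficiently in this way, even under
the uniform distribution~\cite{Kea98,BFJ94}. All three become easy if the learner
holds copies of the \emph{quantum example}
\[
  \ket{\psi_f}=2^{-n/2}\sum_{x\in\bits^n}\ket{x,f(x)}
\]
for the target function $f$~\cite{BV97,BJ99,AS07}.

\paragraph{Quantum statistical queries.}
Arunachalam, Grilo and Yuen~\cite{AGY20} introduced an intermediate model, called
$\Qsq$, in which a classical learner names an observable $M$ and is told
$\bra{\psi_f}M\ket{\psi_f}$ approximately. Their main theorem says that this is
enough to learn all three classes in polynomial time~\cite[Lemmas 4.2, 4.3 and
4.5]{AGY20}. This is the theorem that we reprove. Their results on noise,
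statistical query dimension and privacy are separate, and we do not treat them.

The difficulty lies in the DNF case, where their proof has three layers. First, a
query estimates the Fourier weight of $f$ on a set of frequencies. Second, these
estimates are substituted into the Goldreich--Levin tree search~\cite{GL89,KM93},
which lists the large Fourier coefficients of $f$. Third, Feldman's
algorithm~\cite[Theorem 4.1 and Corollary 5.1]{Fel12} builds a hypothesis $g$
from that list. To see where $g$ is still wrong, the third layer runs the
classical, sampling-based Goldreich--Levin algorithm on $g$ in every iteration
and compares the two approximate spectra. A footnote of~\cite{AGY20} suggests
another route, through the weak learner of~\cite{BJ99} and statistical query
boosting~\cite{AD98}. We know of no later simplification. For example, the
$\Qsq$ learners of Caro et al.~\cite{CHI24} also rest on Goldreich--Levin.

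\paragraph{Our contributions.}
We prove the theorem from the definitions, meeting every bound stated for it
in~\cite{AGY20}.
\begin{enumerate}
\item We never compute the spectrum of $f$ or of $g$. The observable itself
subtracts $g(x)$ from the label, so the oracle reports directly on $f-g$. This
removes the classical Goldreich--Levin algorithm, and with it all sampling, tail
bounds and failure probabilities.

\item We replace the remaining tree search by ordinary binary search. There is no
set of surviving branches to maintain, prune or count.

\item We treat parities and juntas without Fourier analysis. For $k$-juntas the
tolerance improves from order $\eps2^{-k/2}$ to order
$\min\{\eps/k,\,2^{-k/2}\}$.
\end{enumerate}

Two short steps of the earlier proof remain, and we prove both where they are
used. One is the update ``add a character and clip'' with its squared-error
potential, due to Feldman~\cite{Fel09,Fel12}; see also Trevisan, Tulsiani and
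Vadhan~\cite{TTV09}. The other bounds the error on a DNF by the largest Fourier
coefficient of $f-g$. It is due to Kalai, Samorodnitsky and Teng~\cite{KST09}, it
builds on Jackson~\cite{Jac97}, and we follow the proof in~\cite[Section
3]{Fel12}.

The other steps also have precedents. Finding a quantile by binary search with
statistical queries is folklore~\cite[Lemma 3.3]{Fel17}, and it is well known in
data streaming that frequent items occur among the quantiles~\cite{CH08}. With
actual copies of a state in hand, Bshouty and Jackson~\cite{BJ99} Fourier sample
a reweighted target, and Arunachalam et al.~\cite{ADGO25} Fourier sample a
residual state. Our junta learner, like those of~\cite{AS07,AGY20}, begins by
finding the influential variables.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} recalls the
model and states the theorem, and Section~\ref{sec:learn} contains the whole
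proof. Section~\ref{sec:discussion} discusses the cost of the simplification and
one by-product.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$, and let $x_J$ be the restriction of $x\in\bits^n$ to
$J\subseteq[n]$. Probabilities and expectations are over uniform $x$. For real
$a$, let $\clip(a)$ be the point of $[0,1]$ nearest to $a$. The \emph{influence}
of variable $i$ on $f:\bits^n\to\bits$ is $\Inf_i(f)=\Pr[f(x)\ne f(x\oplus
e_i)]$.

\paragraph{Quantum computing.}
Let $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$. We write $X$ for the bit flip, $X_i$ for
the bit flip on qubit $i$, and $\Had$ for the Hadamard transform on $n+1$ qubits.
The last of these qubits is the \emph{label}.

\paragraph{Fourier analysis.}
We need only notation. For $S\in\bits^n$ and $r:\bits^n\to\mathbb R$, put
$\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat r(S)=\Exp[r\chi_S]$. We identify $S$
with the integer in $\{0,\dots,2^n-1\}$ that it represents in binary.

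\section{The model and the theorem}\label{sec:model}

\begin{definition}[\cite{AGY20}]
A \emph{$\Qstat$ query} to $f:\bits^n\to\bits$ consists of a Hermitian matrix $M$
on $n+1$ qubits with $\|M\|\le1$ and a \emph{tolerance} $\tau>0$. The answer is
an arbitrary number within $\tau$ of $\bra{\psi_f}M\ket{\psi_f}$. An algorithm
\emph{$\eps$-learns} a class if, for every $f$ in the class and all valid
answers, it outputs a circuit $h$ with $\Pr[h(x)\ne f(x)]\le\eps$.
\end{definition}

The running time of a learner includes the size of the quantum circuits that
measure its queries. A circuit \emph{measures} $M$ if, on each input state
$\ket\phi$, it outputs a number in $[-1,1]$ with mean $\bra\phi M\ket\phi$.

\begin{theorem}\label{thm:main}
Let $0<\eps<1$ and $k,s\ge1$. Under the uniform distribution there are
deterministic $\Qsq$ algorithms that
\begin{enumerate}
\item learn parities exactly, with $n$ queries of tolerance $1/3$, in time
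$\poly(n)$;
\item $\eps$-learn $k$-juntas, with at most $n+2^k$ queries of tolerance at least
$\min\{\eps/(4k),\,2^{-k/2-1}\}\ge\eps2^{-k/2}/8$, in time $\poly(n,2^k,1/\eps)$;
\item $\eps$-learn DNFs with at most $s$ terms, with $O(ns^4/\eps^4)$ queries of
tolerance $\Omega(\eps^2/s^2)$, in time $\poly(n,s,1/\eps)$.
\end{enumerate}
\end{theorem}

A $k$-junta is a DNF with at most $2^k$ terms, so part~3 already learns $O(\log
n)$-juntas in polynomial time. Part~2 is needed only for its sharper parameters.

\section{Learning the three concept classes}\label{sec:learn}

Our main tool finds the frequencies at which a hypothesis $g$ differs noticeably
from the target.

\begin{lemma}\label{lem:search}
Let $g:\bits^n\to[0,1]$ be known to the learner, let $r=f-g$, and let $\eta=1/m$
for a positive integer $m$. With $nm^2$ queries of tolerance $\eta^2$, one can
list $m^2$ strings that include every $S$ with $|\widehat r(S)|\ge3\eta$.
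\end{lemma}

\begin{proof}
Define a diagonal matrix $A$, and observables $M_t$ for $0\le t\le 2^n$, by
\[
  A\ket{x,y}=(y-g(x))\ket{x,y},\qquad
  M_t=A\,\Had\Big(\sum_{R<t}\ketbra{R,0}{R,0}\Big)\Had\,A .
\]
Every factor has norm at most $1$. Since
$\bra{R,0}\Had\ket{x,y}=2^{-(n+1)/2}\chi_R(x)$, we have $\bra{R,0}\Had
A\ket{\psi_f}=\widehat r(R)/\sqrt2$. Hence
\[
  F(t):=\bra{\psi_f}M_t\ket{\psi_f}=\frac12\sum_{R<t}\widehat r(R)^2 ,
\]
a nondecreasing function with values in $[0,1]$.

For each level $\lambda\in\{\eta^2,2\eta^2,\dots,1\}$, do a binary search for the
point where $F$ crosses $\lambda$. That is, start from $t=0$, and for
$i=n-1,\dots,0$ add $2^i$ to $t$ if the answer to $M_{t+2^i}$ is below $\lambda$.
Put the final $t$ on the list.

If $|\widehat r(S)|\ge3\eta$, then $F(S+1)-F(S)>3\eta^2$, so some level satisfies
\[
  F(S)+\eta^2<\lambda<F(S+1)-\eta^2 .
\]
By monotonicity, any valid answer to any $M_t$ is below this $\lambda$ exactly
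when $t\le S$. The search at this level therefore returns $S$.
\end{proof}

\paragraph{Measuring $M_t$.}
In our application $m$ is a power of two and the values of $g$ are multiples of
$1/m$. A standard comparison trick (cf.~\cite{SLSB19}) then measures $M_t$
exactly. Prepare an ancilla in uniform superposition over
$\ell\in\{0,\dots,2m-1\}$, and flip the sign of $\ket{x,y,\ell}$ when $\ell\ge
m(1+y-g(x))$. The average of this sign over $\ell$ is $y-g(x)$. So on input
$\ket\phi$, after Hadamard gates on all three registers, the component with
ancilla $0$ is $\Had A\ket\phi$. Measure, and output $1$ if the result is
$(R,0,0)$ with $R<t$, and $0$ otherwise. The circuit computes and uncomputes $g$
once, and has $\poly(n,\log m)$ other gates.

\subsection{Parities}

Flipping one input qubit reveals the influence of that variable:
\begin{equation}\label{eq:inf}
  \bra{\psi_f}X_i\ket{\psi_f}=\Pr[f(x)=f(x\oplus e_i)]=1-\Inf_i(f).
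\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If $f(x)=S\cdot x\bmod2$, then~\eqref{eq:inf} equals $1-S_i$. Query
$X_1,\dots,X_n$ with tolerance $1/3$ and round the answers.
\end{proof}

\subsection{Juntas}

We find the influential variables with~\eqref{eq:inf}, and then read off a truth
table, one entry per query.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Query every $X_i$ with tolerance $\tau=\eps/(4k)$, and let $J$ be the set of $i$
whose answer is below $1-\tau$. Variables in $J$ have positive influence, and all
others have influence at most $2\tau$. At most $k$ influences are positive, so
$|J|\le k$ and $\sum_{i\notin J}\Inf_i(f)\le\eps/2$.

Put $c=(-1)^f$. For $z\in\bits^J$, let $\mu(z)=\Exp[c(x)\mid x_J=z]$, and
consider the orthogonal unit vectors
\[
  \ket u=\ket+^{\otimes(n+1)},\qquad
  \ket{v_z}=\ket z_J\,\ket+^{\otimes(n-|J|)}\,\ket- .
\]
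We have $\braket{u}{\psi_f}=1/\sqrt2$ and
$\braket{v_z}{\psi_f}=2^{-|J|/2}\mu(z)/\sqrt2$. Thus
$N_z=\ketbra{u}{v_z}+\ketbra{v_z}{u}$ has norm $1$ and expectation
$2^{-|J|/2}\mu(z)$. Query every $N_z$ with tolerance $2^{-k/2-1}$, and set
$h(x)=1$ exactly when the answer for $z=x_J$ is negative.

This hypothesis is correct at $x$ whenever $c(x)\mu(x_J)>1/2$. Let $x'$ be $x$
with the coordinates outside $J$ resampled. By Markov's inequality, and then by
resampling one coordinate at a time,
\[
  \Pr[h\ne f]\le2\,\Exp[1-c(x)\mu(x_J)]=4\Pr[f(x)\ne f(x')]
  \le2\sum_{i\notin J}\Inf_i(f)\le\eps .
\]
To measure $N_z$, apply a Hadamard gate to the label, and then $O(n)$ one-qubit
gates controlled by the label, so as to send $\ket u$ to $\ket{0^n,0}$ and
$\ket{v_z}$ to $\ket{0^n,1}$. Then measure $\ketbra{0^n}{0^n}\otimes X$.
\end{proof}

\subsection{Disjunctive normal forms}

The learner corrects one Fourier coefficient at a time, until
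Lemma~\ref{lem:search} finds nothing left to correct. A single coefficient of
$r=f-g$ is a classical statistic: $\widehat r(S)$ is the expectation of the
diagonal observable
\[
  B_S\ket{x,y}=(y-g(x))\chi_S(x)\ket{x,y}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $m$ be the least power of two with $m\ge6(2s+1)/\eps$, and let $\eta=1/m$.
Start from $g=0$ and repeat the following round.
\begin{enumerate}
\item Compute the list of Lemma~\ref{lem:search}. For each listed $S$, query
$B_S$ with tolerance $\eta$, and call the answer $a_S$.
\item If some $|a_S|\ge2\eta$, take the first such $S$, put $\sigma=\sign(a_S)$,
and replace $g$ by $\clip(g+\sigma\eta\chi_S)$. Otherwise stop, and output the
indicator $h$ of $\{x:g(x)\ge1/2\}$.
\end{enumerate}

\emph{Termination.} At an update, $\sigma\widehat r(S)\ge\eta$. Clipping cannot
move a value away from $f(x)\in[0,1]$, so the new error $r'$ satisfies
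\[
  \Exp[r'^2]\le\Exp[(r-\sigma\eta\chi_S)^2]
  =\Exp[r^2]-2\eta\sigma\widehat r(S)+\eta^2\le\Exp[r^2]-\eta^2 .
\]
Initially $\Exp[r^2]\le1$, so there are at most $m^2$ updates.

\emph{Accuracy.} A string with $|\widehat r(S)|\ge3\eta$ would be listed and
would force an update. So at the end $|\widehat r(S)|<3\eta$ for all $S$, and in
particular $|\Exp[r]|<3\eta$. Each term $T$ of the DNF is a product of factors
$(1\pm\chi_{e_i})/2$, hence an average of functions $\pm\chi_S$, and so
$|\Exp[Tr]|<3\eta$ too. Where $f=1$ we have $r\ge0$ and $\sum_TT\ge1$. Where
$f=0$ we have $r\le0$ and $\sum_TT=0$. In both cases $|r|\le(2\sum_TT-1)\,r$.
Since $h(x)\ne f(x)$ implies $|r(x)|\ge1/2$,
\[
  \Pr[h\ne f]\le2\,\Exp|r|\le2\Big(2\sum_T\Exp[Tr]-\Exp[r]\Big)
  \le6\eta(2s+1)\le\eps .
\]

\emph{Cost.} There are at most $m^2+1$ rounds, each with at most $(n+1)m^2$
queries of tolerance at least $1/m^2$. The values of $g$ are multiples of $1/m$,
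and $g(x)$ is computed exactly by replaying the at most $m^2$ updates at $x$. So
$h$, and the circuits measuring $B_S$ and $M_t$, can be written down in time
$\poly(n,m)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion and open questions}\label{sec:discussion}

The simplification has a price. The DNF learner of~\cite{AGY20} consults the
oracle for a single Goldreich--Levin search and does the rest of its work
offline. Ours returns to the oracle in every round, with observables that depend
on $g$. It meets their stated bound $\poly(n,s/\eps)$, but makes about
$s^2/\eps^2$ times as many queries as a single search does.

In return, our argument does not depend on recovering $f$ from its own spectrum,
and so it extends to unknown distributions of bounded density. For a distribution
$D$, queries refer to the state $\sum_x\sqrt{D(x)}\ket{x,f(x)}$, and the error is
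measured under $D$.

\begin{proposition}
Given $K\ge1$, one deterministic $\Qsq$ algorithm $\eps$-learns $s$-term DNFs
under every distribution with $\max_xD(x)\le K2^{-n}$. Its running time and
inverse tolerance are $\poly(n,s,K,1/\eps)$.
\end{proposition}

\begin{proof}
Put $w=\sqrt{2^nD}$. Then $\Exp[w^2]=1$ and $w\le\sqrt K$, so
$K^{-1/2}\le\Exp[w]\le1$. Lemma~\ref{lem:search} and its proof hold with $wr$ in
place of $r$. Run the DNF learner with $m$ the least power of two that is at
least $12K(2s+1)/\eps$, and replace $B_S$ by the Hermitian part of
$\ketbra{u}{u}B_S$, where $\ket u=\ket+^{\otimes(n+1)}$. This observable has norm
at most $1$ and expectation $\frac12\Exp[w]\,\widehat{wr}(S)$. Both
$\ketbra{u}{u}$ and $B_S$ are blocks of polynomial-size circuits, the latter by
the comparison trick, so a Hadamard test measures it.

Each update has $\sigma\,\widehat{wr}(S)\ge\eta$, and so lowers $\Exp[wr^2]\le1$
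by at least $\eta^2$. At the end $|\widehat{wr}(S)|<6\sqrt K\eta$ for all $S$.
The accuracy argument, applied to $wr$, gives $\Exp[w|r|]\le6\sqrt K\eta(2s+1)$.
The error under $D$ is thus at most $2\,\Exp[w^2|r|]\le12K\eta(2s+1)\le\eps$.
\end{proof}

We close with two questions. Can the searches of different rounds share their
queries without complicating the proof? And can DNFs be learned efficiently with
tolerance of order $\eps/s$? The square in our tolerance comes only from
Lemma~\ref{lem:search}.

\begin{thebibliography}{99}

\bibitem{ADGO25} S.~Arunachalam, A.~Dutt, A.~Gheorghiu and M.~de~Oliveira.
Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461, 2025.

\bibitem{AGY20} S.~Arunachalam, A.~B.~Grilo and H.~Yuen.
Quantum statistical query learning. arXiv:2002.08240, 2020.

\bibitem{AD98} J.~Aslam and S.~Decatur.
General bounds on statistical query learning and PAC learning with noise via
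hypothesis boosting. \emph{Information and Computation} 141, 1998.

\bibitem{AS07} A.~At{\i}c{\i} and R.~Servedio.
Quantum algorithms for learning and testing juntas.
\emph{Quantum Information Processing} 6, 2007.

\bibitem{BV97} E.~Bernstein and U.~Vazirani.
Quantum complexity theory. \emph{SIAM J.\ Comput.} 26, 1997.

\bibitem{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and
S.~Rudich. Weakly learning DNF and characterizing statistical query learning
using Fourier analysis. \emph{STOC}, 1994.

\bibitem{BJ99} N.~Bshouty and J.~Jackson.
Learning DNF over the uniform distribution using a quantum example oracle.
\emph{SIAM J.\ Comput.} 28, 1999.

\bibitem{CHI24} M.~Caro, M.~Hinsche, M.~Ioannou, A.~Nietner and R.~Sweke.
Classical verification of quantum learning. arXiv:2306.04843, 2023.

\bibitem{CH08} G.~Cormode and M.~Hadjieleftheriou.
Finding frequent items in data streams. \emph{VLDB}, 2008.

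\bibitem{Fel09} V.~Feldman.
A complete characterization of statistical query learning with applications to
evolvability. \emph{FOCS}, 2009. arXiv:1002.3183.

\bibitem{Fel12} V.~Feldman.
Learning DNF expressions from Fourier spectrum. \emph{COLT}, 2012.
arXiv:1203.0594.

\bibitem{Fel17} V.~Feldman.
Dealing with range anxiety in mean estimation via statistical queries.
arXiv:1611.06475, 2016.

\bibitem{GL89} O.~Goldreich and L.~Levin.
A hard-core predicate for all one-way functions. \emph{STOC}, 1989.

\bibitem{Jac97} J.~Jackson.
An efficient membership-query algorithm for learning DNF with respect to the
uniform distribution. \emph{J.\ Comput.\ Syst.\ Sci.} 55, 1997.

\bibitem{KST09} A.~Kalai, A.~Samorodnitsky and S.-H.~Teng.
Learning and smoothed analysis. \emph{FOCS}, 2009.

\bibitem{Kea98} M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{J.\ ACM} 45, 1998.

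\bibitem{KM93} E.~Kushilevitz and Y.~Mansour.
Learning decision trees using the Fourier spectrum.
\emph{SIAM J.\ Comput.} 22, 1993.

\bibitem{SLSB19} Y.~Sanders, G.~H.~Low, A.~Scherer and D.~Berry.
Black-box quantum state preparation without arithmetic.
\emph{Phys.\ Rev.\ Lett.} 122, 2019.

\bibitem{TTV09} L.~Trevisan, M.~Tulsiani and S.~Vadhan.
Regularity, boosting, and efficiently simulating every high-entropy distribution.
\emph{CCC}, 2009.

\end{thebibliography}
\end{document}
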